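# The Price of Margins: Optimal Approximation of Normalized Monotone Retargeting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone retargeting fits a model to the most convenient scores that respect a training order, so it must keep those scores from collapsing to a constant. Bounding their variance from below does this directly but is not convex. Margins are convex. We determine how much they give up. For lists of $n$ items, one explicit large margin program approximates the variance normalized problem within a factor $M_n\approx 1+\frac12\ln n$, whatever the number of queries. For every $n\ge3$, any smaller factor is NP-hard. With $Q$ queries, the best of $n^{O(Q/\sqrt\epsilon)}$ large margin programs is within $1+\epsilon$ of the optimum. This exponent is essentially optimal unless 3-SAT can be solved much faster than is known. The case $Q=1$ is Kruskal's 1965 problem of finding the best monotone transformation of a regression response, which we show is NP-hard but has a polynomial time approximation scheme.

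## 1 INTRODUCTION

Training data for ranking specify an order and say little about the scores that should express it. Monotone retargeting (MR) [3] therefore optimizes the target scores along with the model. This freedom has a flaw: constant targets respect every order and are fitted perfectly by the zero model.

Two remedies are in use. Psychometrics, beginning with Kruskal [16], normalizes the variance. The resulting cost is the familiar $1-R^2$, but it is not convex, and it is minimized by local methods such as alternating least squares [9]. The MEMR framework of Acharyya and Ghosh [2] keeps convexity by imposing *margins* between adjacent targets. It offers a fixed margin and a large margin variant, and leaves the margins and their rewards to the user.

We ask what the second remedy costs when judged by the first. *How well can margins approximate variance normalization, and can any efficient method do better?*

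In this paper (i) we show that rewarding the $k$th gap in proportion to $\sqrt{k(n-k)}$ gives an approximation factor $M_n$, with $M_3=4/3$, $M_{10}\approx2.09$ and $M_{1000}\approx4.45$. (ii) We prove that no polynomial time algorithm has a smaller factor, for any $n\geq 3$, unless P = NP. Margins are thus an optimal remedy, down to the constant. Both statements extend to arbitrary positional weights. (iii) We give an approximation scheme for a bounded number of queries, and (iv) we show that its running time is essentially the best possible. Item (ii) is the main result.

The closest earlier work is that of Abelson and Tukey [1]. They found the linear contrast whose worst correlation with a monotone sequence is largest, and that correlation is $M_n^{-1/2}$. Item (i) follows quickly from their result. What is new is that their constant is also a computational threshold, binding on all algorithms.

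Linear normalizations have long been used in ordinal preference modeling [21]. Without monotonicity, finding the optimal transformation is an eigenvalue problem [7]. With it, the single query problem asks for an angle between two cones. Barbarino, Gillis and Sossa [5] prove that such angles are NP-hard to compute when the cones are arbitrary polyhedral inputs. They give exponential algorithms and heuristics, and leave approximation open. Knauer, König and Werner [14] prove parameterized hardness for the related problem of maximizing a norm over a polytope. For the monotone cone we know of neither an earlier hardness result nor an earlier approximation scheme.

We use the following **notation**. The set $\mathcal R{\downarrow}$ consists of the vectors with $r_1\ge\dots\ge r_n$, and $t_k(r)=r_k-r_{k+1}$ is the $k$th gap. Positions carry rational weights $\omega_j>0$ summing to 1, with default $\omega_j=1/n$. Throughout, $\langle x,y\rangle$ is the *covariance* under $\omega$, so
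$$\|x\|^2=\min_\beta\sum_j\omega_j(x_j-\beta)^2$$
is the variance. The Euclidean norm is $|x|$, transposition is $\dagger$, and $a_+=\max(a,0)$. The bit length of an instance is $S$.

## 2 BACKGROUND

**Normalized Retargeting:** There are $Q$ queries with $n$ items each. The rows of the rational matrix $A_i$ are the feature vectors of query $i$, from best item to worst. The square loss MR cost is
$$F(w,r)=\sum_{i=1}^Q\|r_i-A_iw\|^2+\frac C2|w|^2,\qquad C\ge0 .$$
The query specific offsets of [2, 3] are absorbed by $\|\cdot\|$. The normalized problem is
$$\mathrm{OPT}=\inf F(w,r)\quad\text{s.t.}\quad r_i\in\mathcal R{\downarrow},\ \ \|r_i\|\ge1\ \ \forall i. \tag{1}$$
The inequality lets a correctly ordered query have a larger spread at no cost. For $Q=1$ and $C=0$, OPT is the least value of $1-R^2$ over nonconstant monotone transformations of the response, which is Kruskal's problem. An *$\alpha$-approximation* is a feasible point of cost at most $\alpha\,\mathrm{OPT}$.

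**Large Margins:** Given positive reward vectors $c_i$, consider
$$\min F(w,r)\quad\text{s.t.}\quad r_i\in\mathcal R{\downarrow},\ \ c_i^\dagger t(r_i)\ge1\ \ \forall i. \tag{2}$$
This is the constrained form of the large margin formulation of [2], which is recovered by moving the reward constraints into the objective with their Lagrange multipliers. It is a convex quadratic program and is solvable in polynomial time [15]. Irrational rewards can be rounded down. With $O(b)$ significant bits this multiplies the guarantees below by at most $1+2^{-b}$.

**The Cost of an Inversion:** Let $\theta_j=\omega_j\omega_{j+1}/(\omega_j+\omega_{j+1})$. Keeping only two terms in the definition of the variance gives
$$\|r-y\|^2\ge\theta_j\,(y_{j+1}-y_j)_+^2\qquad\text{for all } r\in\mathcal R{\downarrow},\ y\in\mathbb R^n. \tag{3}$$

**Label Cover:** An instance is a bipartite graph with edge set $E$ and a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. For every $\gamma_0>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than $\gamma_0|E|$ edges [4, 18].

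**Hoffman's Bound:** For an integer matrix $B$ one can compute, in polynomial time, a number $H$ with the following property. If $Bw\ge-\delta\mathbf 1$ with $\delta\ge0$, then some $w'$ satisfies $Bw'\ge0$ and $|w-w'|_\infty\le H\delta$ [13], [20, Section 10.4].

## 3 FORMULATION

The argument alternates between algorithms and matching lower bounds.

**Many queries:** Section 3.1 constructs one reward vector that serves all queries. Section 3.2 proves that its guarantee cannot be improved.

**Few queries:** Section 3.3 constructs a short list of reward vectors to search over. Section 3.4 proves that the cost of this search is essentially unavoidable.

All reductions are written for $C=0$. For a fixed $C>0$, multiply the features by a large integer. This preserves the lower bounds on the cost and makes the ridge term of each exhibited solution negligible.

### 3.1 Choosing the Rewards

**Lemma 1.** *Let $\mathcal C$ be a finite set of reward vectors such that*
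$$\alpha^{-1/2}\|r\|\le\max_{c\in\mathcal C}c^\dagger t(r)\le\|r\|\qquad\forall r\in\mathcal R{\downarrow}.$$
*Then the best solution of the $|\mathcal C|^Q$ programs (2) with $c_i\in\mathcal C$ is an $\alpha$-approximation of (1).*

*Proof.* By the right inequality, every point feasible for one of these programs is feasible for (1). By the left inequality, if $(w,r)$ is feasible for (1), then $\sqrt\alpha\,(w,r)$ is feasible for one of the programs. Its cost is $\alpha F(w,r)$. □

Let $h_k$ be the indicator vector of the first $k$ positions, for $1\le k\le n-1$. Put
$$W_k=\sum_{j\le k}\omega_j,\qquad \sigma_k=\sqrt{W_k(1-W_k)},\qquad g_k=\frac{h_k}{\sigma_k},\qquad s_k=\frac12\ln\frac{W_k}{1-W_k}.$$
Up to an additive constant, each $r\in\mathcal R{\downarrow}$ equals $\sum_k\mu_kg_k$ with $\mu_k=\sigma_kt_k(r)\ge0$. Since $\langle h_k,h_l\rangle=W_k(1-W_l)$ for $k\le l$,
$$\langle g_k,g_l\rangle=e^{-|s_k-s_l|}. \tag{4}$$
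Let $\rho_k=\tanh\frac{s_{k+1}-s_k}2$ for $1\le k\le n-2$, and let $\rho_0=\rho_{n-1}=1$. Define
$$m_k=\frac{\rho_{k-1}+\rho_k}2,\qquad g^*=\sum_km_kg_k,\qquad M=\sum_km_k=1+\sum_{k=1}^{n-2}\tanh\frac{s_{k+1}-s_k}{2}. \tag{5}$$
For uniform weights, $g^*$ is the Abelson–Tukey contrast. The formula for $M$ is also known as the magnitude of a finite subset of the line [17]. We include the short verification.

**Lemma 2.** *For every $k$, $\langle g^*,g_k\rangle=1$. Hence $\|g^*\|^2=M$.*

*Proof.* Fix $k$ and put $a_l=e^{-|s_k-s_l|}$. For $1\le l\le n-2$ we have $\rho_l(a_l+a_{l+1})=|a_l-a_{l+1}|$. Therefore
$$2\sum_lm_la_l=a_1+\sum_{l=1}^{n-2}|a_l-a_{l+1}|+a_{n-1}.$$
The sequence $a_l$ rises to $a_k=1$ and then falls, so the right side is 2. □

**Theorem 1.** *If every query uses the rewards $c_k=\sigma_k/\sqrt M$, then program (2) gives an $M$-approximation of (1).*

*Proof.* The triangle inequality, Lemma 2 and the Cauchy–Schwarz inequality give
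$$\|r\|\le\sum_k\mu_k=\langle g^*,r\rangle\le\sqrt M\,\|r\|.$$
Divide by $\sqrt M$ and apply Lemma 1. □

For uniform weights write $M=M_n$. Here $s_{n-1}-s_1=\ln(n-1)$ and $\sum_k(s_{k+1}-s_k)^3=O(1)$. From $x-x^3/3\le\tanh x\le x$ we get
$$\tfrac12\ln n-O(1)\le M_n\le1+\tfrac12\ln(n-1).$$

**Fixed margins:** No fixed profile of positive margins has a similar guarantee, even after rescaling. Take $n=3$, uniform weights, $C=0$, and two queries whose predicted gaps are $(w_1,w_2)$ and $(w_1,-2w_2)$. Taking $w_2=0$ and $w_1$ large shows that $\mathrm{OPT}=0$. If the second margin is fixed at $t>0$, the loss is at least $\frac16[(t-w_2)_+^2+(t+2w_2)_+^2]$, with equality for large $w_1$. So every minimizer has $w_2=-t/5$. Each nonzero multiple of it inverts a pair, and hence every multiple has positive cost in (1).

**Summary:** One large margin program loses a factor of at most $M$. Its target update remains cheap: it is the isotonic regression of $A_iw+\lambda_i g^*$, with one scalar multiplier $\lambda_i\ge0$ to be found.

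### 3.2 Optimality of Margins

The proof of Theorem 1 is tight when the best targets are single steps but the program returns mixtures resembling $g^*$. We construct instances in which avoiding such mixtures requires solving Label Cover.

**Theorem 2.** *Fix $n\ge3$, the weights $\omega$, and $1\le\alpha<M$. It is NP-hard to find an $\alpha$-approximation of (1).*

*Proof.* Put
$$M'=\frac{\alpha+M}2,\qquad \eta=\frac{1-M'/M}{2\sqrt M},$$
and choose a positive $\gamma_0<(1-\alpha/M')\,\eta/\sqrt M$. Take a Label Cover instance with the corresponding $R$. A small rational constant $\delta>0$ will be chosen last. Constants in $O(\cdot)$ depend only on $n,\omega,\alpha$ and $R$. Write $\theta=\theta_{n-1}$.

*Construction.* The model $w$ has a coordinate $p_v(a)$ for each vertex $v$ and label $a$, and one further coordinate $z$. We specify a query by its vector of predictions, which is linear in $w$.

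For a linear form $\ell$ in the $p$ coordinates, the *hinge query* for $\ell$ has predictions $(z,\dots,z,0,\ell)$. By (3) it costs at least $\theta\ell_+^2$. If $|\ell|\le1$ and $z$ is a large enough constant, a feasible target attains this cost: keep the predictions, and replace the last two by their weighted mean if $\ell>0$.

Let $\tilde g_k$ be a positive rational multiple of $h_k$ with $1\le\|\tilde g_k\|\le1+\delta$. Each edge $e=(u,v)$ gets its own copy of the following queries:

- (a) the hinge query for $-p_u(a)$, for each $a$;
- (b) the hinge query for $\sum_{a:\pi_e(a)=b}p_u(a)-p_v(b)$, for each $b$;
- (c) the hinge query for $\delta\sum_bp_v(b)$;
- (d) the query with predictions $\sum_ap_u(a)\,\tilde g_{f(a)}$, for each map $f:[R]\to[n-1]$.

Indexing tests by all maps on the labels is the usual long code device. The number of queries per edge is constant.

*Satisfiable instances.* Let each $p_v$ be the indicator of the label of $v$ in a satisfying labeling, and let $z$ be large. Queries (a) and (b) cost nothing. Each prediction in (d) is some $\tilde g_k$, which is itself a feasible target. Query (c) costs $\theta\delta^2$. Hence $\mathrm{OPT}\le\theta\delta^2|E|$.

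*Decoding.* Suppose a feasible point costs at most $\alpha\theta\delta^2|E|$. Call an edge *good* if its queries cost at most $M'\theta\delta^2$ in total. By Markov's inequality, at least a fraction $1-\alpha/M'$ of the edges are good.

Fix a good edge $e=(u,v)$ and put $p(a)=p_u(a)_+$. Queries (a), (b) and (c) give, in turn,
$$|p(a)-p_u(a)|=O(\delta),\qquad p_v(b)\ge\sum_{a:\pi_e(a)=b}p(a)-O(\delta),\qquad \sum_bp_v(b)\le\sqrt{M'}. \tag{6}$$
So both $\sum_ap(a)$ and $\sum_bp_v(b)_+$ are at most $\sqrt{M'}+O(\delta)$, which is at most $\sqrt M$ for small $\delta$. Each prediction in (d) is within $O(\delta)$ of a target of norm at least 1. Thus
$$\Big\|\sum_ap(a)g_{f(a)}\Big\|^2\ge1-O(\delta)\qquad\text{for every } f. \tag{7}$$

Draw the values $f(a)$ independently, with $\Pr[f(a)=k]=m_k/M$. Then $\mathbb E\,g_{f(a)}=g^*/M$, and Lemma 2 gives $\mathbb E\langle g_{f(a)},g_{f(a')}\rangle=1/M$ for $a\ne a'$. Averaging (7),
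$$1-O(\delta)\le\frac1M\Big(\sum_ap(a)\Big)^2+\sum_ap(a)^2\le\frac{M'}M+\sqrt M\max_ap(a)+O(\delta).$$
Hence $\max_ap(a)\ge2\eta-O(\delta)$.

Label each left vertex $u$ by a maximizer $a_u$ of $p_u$. This choice does not depend on the edge. For small enough $\delta$, (6) gives $p_v(\pi_e(a_u))\ge\eta$ on every good edge. Label each right vertex $v$ at random, with probabilities proportional to $p_v(b)_+$, or arbitrarily if these all vanish. Each good edge is then satisfied with probability at least $\eta/\sqrt M$. So some labeling satisfies more than $\gamma_0|E|$ edges.

Comparing the cost of an $\alpha$-approximation with $\alpha\theta\delta^2|E|$ therefore decides Label Cover. □

**Summary:** The constant (5) is the exact approximation threshold for every list length and every positional weighting. The costs being distinguished are constant multiples of $Q$, so the hardness does not rely on a vanishing average loss.

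### 3.3 An Approximation Scheme for Few Queries

From here on the weights are uniform. We seek a small set of directions that approximates all of $\mathcal R{\downarrow}$. Covering bounds of this order are known in shape constrained estimation; see [12]. We need a cover that can be enumerated, and build one by applying the adaptive partitions of Birman and Solomjak [6] on the scale $s_k$.

**Lemma 3.** *For $0<\eta<1$ one can list, in time $n^{O(1/\eta)}$, nonconstant vectors in $\mathcal R{\downarrow}$ such that every $r\in\mathcal R{\downarrow}$ is within $\eta\|r\|$ of a nonnegative multiple of one of them.*

*Proof.* Put $L=1+\ln(n-1)$, and let $K$ be the least power of two with $K\ge5L/\eta$. Scale a nonconstant $r$ so that $\sum_k\mu_k=1$. The proof of Theorem 1 gives $\|r\|\ge M_n^{-1/2}\ge L^{-1/2}$. Regard $\mu$ as a probability measure on the points $s_k$, all of which lie in $I_0=[s_1,s_1+L)$.

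Let $\hat\mu$ be another such measure, let $\hat r=\sum_k\hat\mu_kg_k$, and let $D$ be the difference of the two distribution functions. Use (4), the identity $e^{-|s|}=\int\frac{e^{i\xi s}\,d\xi}{\pi(1+\xi^2)}$, integration by parts and Plancherel's theorem to get
$$\|r-\hat r\|^2=\int\frac{\xi^2}{\pi(1+\xi^2)}\Big|\int D(s)e^{i\xi s}ds\Big|^2d\xi\le2\int D(s)^2ds. \tag{8}$$

Starting from $I_0$, bisect an interval $I$ of depth $j$ whenever $\mu(I)^22^{-j}>K^{-3}$. At most $\min(2^j,K^{3/2}2^{-j/2})$ intervals of depth $j$ are bisected. Summing separately over $j<\log_2K$ and $j\ge\log_2K$ bounds the number of leaves by
$$K+\frac K{1-2^{-1/2}}<4.5K.$$
Each leaf satisfies $\mu(I)^2|I|\le LK^{-3}$.

Obtain $\hat\mu$ in two steps. First move the mass of each leaf to the leftmost point $s_k$ in that leaf. This changes the distribution function by at most $(\sum_I\mu(I)^2|I|)^{1/2}\le\sqrt{5L}/K$ in $L_2$. Then round the distribution function down to multiples of $1/K$, which changes it by at most $\sqrt L/K$. By (8),
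$$\|r-\hat r\|\le\sqrt2\,(\sqrt5+1)\frac{\sqrt L}K\le\frac{\eta}{\sqrt L}\le\eta\|r\|.$$

The measure $\hat\mu$ is specified by a binary tree with fewer than $5K$ leaves and an allocation of $K$ units of mass to those leaves. There are at most $4^{5K}2^{6K}=n^{O(1/\eta)}$ specifications, and we list all the valid ones.

It suffices to assign the $s_k$ to leaves using order preserving approximations with error at most $LK^{-3}$. This adds at most $2LK^{-3}$ to the squared error of the first step, which the slack between $4.5K$ and $5K$ absorbs. □

**Theorem 3.** *For $0<\epsilon\le1$, a $(1+\epsilon)$-approximation of (1) can be found in time $n^{O(Q/\sqrt\epsilon)}\,\mathrm{poly}(S)$ by solving large margin programs.*

*Proof.* Apply Lemma 3 with $\eta^2=\epsilon/3$. To each listed $\hat r$ associate the rewards $c_k=\langle h_k,\hat r\rangle/\|\hat r\|$, which are positive by (4). Then $c^\dagger t(r)=\langle r,\hat r\rangle/\|\hat r\|$ lies between 0 and $\|r\|$. By Pythagoras it is at least $\sqrt{1-\eta^2}\,\|r\|$ for some listed $\hat r$. Lemma 1 gives the factor $(1-\epsilon/3)^{-1}\le1+\epsilon/2$, which leaves room for rounding. □

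**Summary:** For a bounded number of queries, searching over rewards overcomes the local minima of (1) in polynomial time. The exponent does not depend on the number of features.

### 3.4 Optimality of the Scheme

We first embed norm maximization over a polytope into ranked lists, and then supply hard polytopes.

#### 3.4.1 A Cube Inside the Monotone Cone

Let $B$ be an integer matrix with $J$ rows that acts on $w=(\tau,x,z)$, where $\tau\in\mathbb R$, $x\in\mathbb R^N$, and $z$ is a vector of auxiliary variables. Assume that $Bw\ge0$ implies $|w|_\infty\le\tau$. Let $P=\{w:Bw\ge0,\ \tau=1\}$. Call $P$ *full* if some point of it has $x\in\{\pm1\}^N$. Call it *$\gamma$-short* if all its points have $|x|^2\le(1-\gamma)N$.

**Lemma 4.** *Let $N=Qk\ell$ for positive integers $Q,k,\ell$, and let $\gamma\in(0,1]$ be rational. In time polynomial in $4^\ell$ and the sizes of $B$ and $\gamma$, one can construct an instance of (1) with $Q$ queries and a number $T>0$ such that*

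- *$\mathrm{OPT}\le T$ if $P$ is full;*
- *$\mathrm{OPT}>\big(1+\frac{\gamma}{326k^2}\big)T$ if $P$ is $\gamma$-short.*

*Proof.* Index $x$ as $x_{iab}$, with $i\in[Q]$, $0\le a<\ell$ and $0\le b<k$. Each query consists of a head followed by a tail, and has $n=k(4^\ell-1)+J+3$ items.

*The head.* Go through the pairs $(a,b)$ in decreasing lexicographic order. For each pair, query $i$ has the three predictions
$$2^a\big[(9k+9b+6)\tau+x_{iab}\big],\quad 2^a\big[(9k+9b+3)\tau-2x_{iab}\big],\quad 2^a\big[(9k+9b)\tau+x_{iab}\big],$$
each repeated $4^{\ell-1-a}$ times in succession.

On $P$ the head is descending. The gaps within a triple are $2^a(3\pm3x_{iab})\ge0$. The gaps between triples of the same scale $a$ are at least $2^a$. Scale $a+1$ ends at or above $2^a(18k-2)$, and scale $a$ begins at or below that value. The last entry is at least 8.

Let $A_i^0w$ be the head followed by $J+3$ zeros. The column of $x_{iab}$ has the pattern $(1,-2,1)$. It therefore has mean zero, and it is orthogonal to the column of $\tau$ and to all other columns. Its variance is $\lambda=6\cdot4^{\ell-1}/n$. So on $P$,
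$$\|A_i^0w\|^2=V_0+\lambda\sum_{a,b}x_{iab}^2,\qquad V_0\le\frac{3k\ell\,(18k)^2\,4^{\ell-1}}n=162k^2\cdot\lambda k\ell ,$$
where $V_0$ is the variance of the column of $\tau$.

Put $V=V_0+\lambda k\ell$ and $\zeta=\gamma/(3260k^2)$. A sign vector $x$ gives $\|A_i^0w\|^2=V$ for all $i$. If $P$ is $\gamma$-short, then for each $w\in P$ some query $i$ has
$$\|A_i^0w\|\le\sqrt{V-\gamma\lambda k\ell}\le\sqrt{(1-20\zeta)V}\le(1-10\zeta)\sqrt V. \tag{9}$$

*The tail.* For rationals $0<\delta\le\kappa\le1$, obtain $A_iw$ by replacing the zeros with
$$(\kappa-\delta)\tau,\quad(\kappa+\delta)\tau,\quad0,\quad-\kappa(Bw)_1,\quad\dots,\quad-\kappa\sum_{j\le J}(Bw)_j .$$
Choose $\kappa$ so small that on $P$ these entries have absolute value at most $\zeta\sqrt V$, for all $\delta\le\kappa$. Put $T_0=2Q\delta^2/(nV)$ and $T=T_0/(1-\zeta)^2$.

*Full case.* Take $w\in P$ with $x$ a sign vector. Let $r_i$ be $A_iw$ with the first two tail entries replaced by $\kappa$. This target is descending, has norm at least $(1-\zeta)\sqrt V$, and costs $2\delta^2/n$. Dividing $w$ and $r$ by $(1-\zeta)\sqrt V$ shows that $\mathrm{OPT}\le T$.

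*Short case.* Take any feasible point of cost at most $2T_0$. Then $\|A_iw\|\ge1-\sqrt{2T_0}$ for all $i$. Inequality (3), with $\theta_j=1/(2n)$, gives $Bw\ge-(2\sqrt{nT_0}/\kappa)\mathbf 1$. Both errors are proportional to $\delta$, and the entries of $A_i$ are bounded independently of $\delta$. By Hoffman's bound we can therefore fix $\delta$ in advance, with polynomially many bits, so that some $w'=(\tau',x',z')$ satisfies
$$Bw'\ge0,\qquad|\tau-\tau'|\le\zeta/\sqrt V,\qquad\|A_iw'\|\ge1-\zeta\ \ \forall i.$$

In particular $w'\ne0$, so $\tau'>0$ and $w'/\tau'\in P$. By (9) and the bound on the tail, $1-\zeta\le(1-9\zeta)\tau'\sqrt V$. Thus $\tau'\sqrt V\ge1+8\zeta$ and $\tau\sqrt V\ge1+7\zeta$. Applying (3) to the first two tail entries of every query gives
$$F\ge Q\,\frac{(2\delta\tau)^2}{2n}\ge(1+7\zeta)^2T_0.$$
Since $(1+7\zeta)^2\le2$, this bound holds for all feasible points. Finally, $(1+7\zeta)^2(1-\zeta)^2>1+10\zeta$. □

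#### 3.4.2 Polytopes from Codes

For each $q$ there is a binary linear code of dimension $q$, length $4q$ and relative distance at least $1/5$. The greedy Gilbert–Varshamov construction finds one in time $2^{O(q)}$, because the binary entropy of $1/5$ is below $3/4$. Permute the coordinates so that the first $q$ carry the message, and write codewords as sign vectors.

Let $d(y)$ be the average of $1-y_j^2$ over the coordinates of $y$. Suppose $y=\mathbb EY$ for a random codeword $Y$, and let $Y'$ be an independent copy. Then $1-y_j^2=2\Pr[Y_j\ne Y_j']$, so
$$d(y)\ge\tfrac25\Pr[Y\ne Y']\ge\tfrac15\max_j(1-y_j^2). \tag{10}$$

The last part of the next theorem assumes that 3-SAT on $\nu$ variables cannot be solved in time $2^{O(\nu^{1-a})}$ for any $a>0$. We call this *weak ETH*; see [8] for hypotheses of this kind. The original exponential time hypothesis is not used.

**Theorem 4.**

*(i) For $Q=1$, problem (1) is NP-hard. It has no $(1+\epsilon)$-approximation running in time $\mathrm{poly}(S,1/\epsilon)$ unless P = NP, and none running in time $f(\epsilon)\,\mathrm{poly}(S)$ with $f$ computable unless FPT = W[1].*

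*(ii) Whenever $Qk\le\sqrt\nu$, 3-SAT on $\nu$ variables reduces in time $2^{O(\nu/(Qk))}$ to $(1+\epsilon)$-approximation of one instance with $Q$ queries, where $\epsilon=(140k)^{-2}$.*

*(iii) Under weak ETH, for no $b\in(0,1)$ is there a $(1+\epsilon)$-approximation running in time*
$$2^{\mathrm{poly}(Q/\epsilon)}\,S^{O((Q/\sqrt\epsilon)^{1-b})}.$$
*This remains true under the restriction $Q=1$, and also under the restriction $\epsilon=140^{-2}$.*

*Proof.* We describe $P$. The matrix $B$ is obtained by homogenizing its constraints with $\tau$ and adding $|w|_\infty\le\tau$.

(i) Take an instance of $k$-Clique, which is NP-hard and W[1]-hard [10]. Let $q$ be least such that the graph has at most $2^q$ vertices, and give the vertices distinct codewords. The auxiliary variables are distributions $z_1,\dots,z_k$ on the vertices and, for each pair $j<j'$, a coupling of $z_j$ and $z_{j'}$ supported on adjacent pairs. Let $x$ be the concatenation of the $k$ mean codewords.

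A clique makes $P$ full. Conversely, if each $z_j$ gives some vertex probability above $1/2$, the couplings force these vertices to be pairwise adjacent. So without a clique, some $z_j$ has $\Pr[Y\ne Y']\ge1/2$, and (10) shows that $P$ is $\frac1{5k}$-short.

Apply Lemma 4 with $Q=1$ and $\ell=4q$. It runs in polynomial time and produces a gap of $1+1/(1630k^3)$. All three claims follow.

(ii) Let $q=\lceil\sqrt\nu\rceil$. Let $x$ be a $4q\times4q$ array in which every row and every column is a convex combination of codewords, with the coefficients as auxiliary variables. This is the LP decoding relaxation [11] of a product code [19], and it has size $2^{O(q)}$. Identify the variables of the formula with entries of the top left $q\times q$ block, with $+1$ meaning true. For each clause, require its three literals to sum to at least $-1$.

If the formula is satisfiable, encode a satisfying assignment along the rows and then along the columns. By linearity all rows and columns are codewords, so $P$ is full.

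If it is unsatisfiable, every point of $P$ has an entry of absolute value at most $1/3$. Otherwise the signs would satisfy every clause, since three false literals would sum to less than $-1$. Apply (10) to the row containing this entry, and then to every column. This gives
$$d(x)\ge\tfrac15\cdot\tfrac15\cdot\tfrac89>\tfrac1{30}.$$

Put $\ell=\lceil16q^2/(Qk)\rceil$ and pad $x$ to length $Qk\ell$ with coordinates equal to 1. The length at most doubles, so an unsatisfiable formula gives a $\frac1{60}$-short polytope. Lemma 4 runs in time $2^{O(q+\ell)}=2^{O(\nu/(Qk))}$, and $326\cdot60<140^2$.

(iii) Apply (ii) with $Qk=\lceil\nu^a\rceil$ for a small $a>0$, taking either $Q=1$ or $k=1$. For small enough $a$ the prefactor is $2^{O(\sqrt\nu)}$. The reduction and the remaining factor are both $2^{O(\nu^{1-ab})}$. This contradicts weak ETH. □

**Summary:** At accuracy $\epsilon$, one ranked list can encode on the order of $\log n/\sqrt\epsilon$ binary choices. Lemma 3 shows that this many bits describe its target, and Lemma 4 shows that all of them can matter.

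## 4 CONCLUSION

Margins entered monotone retargeting as a convenient convex safeguard. With suitable rewards they also give the best approximation of variance normalization that polynomial time permits, unless P = NP. When the queries are few, a search over rewards approaches the global optimum at essentially the best possible cost.

The results concern square loss on totally ordered training lists, and make no claim about test NDCG. We have run no experiments. The program of Theorem 1 is simple to implement, but the constants in the exponent of Theorem 3 are far from practical. The instances of Theorem 4 have very small optima, so that theorem concerns relative error, and we have not determined the complexity of additive approximation for one query.
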